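\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\kk}{\mathsf k}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Degree and Dimension Rates for Christoffel--Nevai Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nevai score and the Christoffel ratio rank prior candidates in a Bayesian inverse problem by means of one likelihood-weighted moment matrix. For $m$ uniform features, total degree $d\ge m$, and an $\ell$-Lipschitz likelihood, Deng and Yang bounded the $L^2$ error of the Nevai score by $\ell d^{-1/2}$ times a constant exponential in $m$. We prove the bound $C\ell m^{3/2}/d$ with an absolute constant $C$. A quadratic likelihood attains this order, jointly in degree and dimension, once $d/m$ exceeds an absolute constant. In the uniform norm the exact order is larger by the factor $\log(2+d/m)$. For the Christoffel ratio we obtain the same degree rates in relative error, with the Lipschitz constant of the log-likelihood in place of a positive lower bound on the likelihood. This yields a finite-pilot guarantee on captured posterior mass that does not involve the evidence.
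\end{abstract}

\noindent\textbf{Keywords.} Bayesian inverse problems; posterior screening; Nevai operator; Christoffel function; Legendre polynomials; dimension dependence.

\section{Introduction}

In a Bayesian inverse problem, each value of the likelihood typically costs one solve of a forward model \cite{Stuart}. Deng and Yang \cite{DY} proposed to spend these solves on a pilot sample, assemble a likelihood-weighted moment matrix, and rank further prior candidates by two scores computed from that matrix. The Nevai score averages the likelihood against a squared polynomial kernel. The Christoffel ratio compares the Christoffel functions of the weighted and unweighted priors. The guarantees for both scores depend on how fast they approach the likelihood as the polynomial degree grows.

For $m$ uniformly distributed features and total degree $d$, the localization theorem of \cite{DY} gives an $L^2$ error of order $d^{-1/2}$, with a constant that grows exponentially in $m$. The companion bound for the Christoffel ratio also involves the minimum of the likelihood, which can be exponentially small in the inverse noise variance. We ask which of these losses belong to the scores and which belong to the estimates.

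The averaging operator and its use in comparing Christoffel functions go back to Nevai \cite{Nevai}. In one variable, Criscuolo, Mastroianni, and Nevai \cite{CMN} proved pointwise error estimates, and Breuer, Last, and Simon \cite{BLS} studied convergence for general measures. The periodic model is the Fej\'er mean, whose error on Lipschitz functions is of order $d^{-1}\log d$ uniformly and $d^{-1}$ in $L^2$ \cite{Zygmund}. Bounds of order $d^{-1}\log d$ for discrete tensor-product Chebyshev variants in two variables appear in \cite{MB}. Kro\'o and Lubinsky \cite{KL} proved convergence of multivariate Christoffel ratios. On the sphere, Pauwels, Putinar, and Lasserre \cite{PPL} obtained uniform rates arbitrarily close to $d^{-1/2}$ for positive Lipschitz densities. Bentancur, Henrion, and Velasco \cite{BHV} obtained faster density recovery by mollifying the kernel, which changes the estimator. The degree exponents below are those that the Fej\'er model suggests. Our contribution is to prove them for the unmodified total-degree scores on the whole cube and to determine the dependence on dimension.

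We show that the best coefficient of the Lipschitz constant in the Nevai bound is of order $m^{3/2}/d$ in $L^2$, and of order $(m^{3/2}/d)\log(2+d/m)$ in the uniform norm. The second moment of the kernel, which is the quantity estimated in \cite{DY}, has exact order $m^2/d$, so a better estimate of that moment cannot give these rates. The main difficulty is to remove the logarithm in $L^2$ without a loss in dimension, since the total-degree kernel is neither a product nor a convolution. We prove that it is close to an even convolution kernel in each single angular coordinate. This gives cancellation between coordinates for long displacements, and permits a Fourier argument for short ones. The Christoffel ratio is then compared with Nevai averages of the log-likelihood.

Section~\ref{sec:setting} recalls the scores and the earlier bounds. Section~\ref{sec:localization} states the localization theorems, and Section~\ref{sec:screening} derives their consequences for screening. Section~\ref{sec:conclusion} describes what remains open. The longer proofs are collected in Appendix~\ref{app:proofs}.

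\section{Likelihood-weighted moments and the two scores}
\label{sec:setting}

Let $\mu_0$ be a Borel prior on a separable Banach space $\X$, and let $L:\X\to[0,1]$ be the likelihood of the fixed data. The evidence is $Z=\int L\dd\mu_0>0$ and the posterior is $\mu=Z^{-1}L\mu_0$. We assume that the feature map $\Xi:\X\to[-1,1]^m$ has the uniform law $\rho$ under $\mu_0$. The feature likelihood $\bar L$ is defined by $\E_{\mu_0}[L\mid\Xi]=\bar L\circ\Xi$.

For vectors, $|\cdot|$ is the Euclidean norm, and Lipschitz constants refer to this norm. For multi-indices, $|\alpha|=\sum_j\alpha_j$. We write $\|\cdot\|_\infty$ for the supremum over the cube. The letters $c,C,C_0$ denote positive absolute constants, which may change between occurrences. In particular, they never depend on $d$ or $m$.

\subsection{Score construction}

Let $p_k=\sqrt{2k+1}\,P_k$ be the orthonormal Legendre polynomials and put $p_\alpha(x)=\prod_jp_{\alpha_j}(x_j)$. The vector $\bp_d=(p_\alpha)_{|\alpha|\le d}$ has length $s_d=\binom{m+d}{d}$. Define
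\[
 K_d(x,y)=\bp_d(x)^\top\bp_d(y),\qquad \K_d(x)=K_d(x,x),\qquad
 \dd\pi_{d,x}(y)=\frac{K_d(x,y)^2}{\K_d(x)}\dd\rho(y).
\]
Each $\pi_{d,x}$ is a probability measure. For a bounded measurable $f$, let $H_d(f)=\int f\,\bp_d\bp_d^\top\dd\rho$. The Nevai score is
\[
 T_df(x)=\frac{\bp_d(x)^\top H_d(f)\bp_d(x)}{\K_d(x)}=\int f\dd\pi_{d,x}.
\]
For $f>0$, the Christoffel ratio is
\begin{equation}
 R_df(x)=\frac{\K_d(x)}{\bp_d(x)^\top H_d(f)^{-1}\bp_d(x)}
 =\K_d(x)\min_{\deg p\le d,\ p(x)=1}\int p^2f\dd\rho.
 \label{eq:R}
\end{equation}
The population scores of \cite{DY} are $T_d\bar L$ and $R_d\bar L$.

\subsection{The second-moment bound}

Put $\mathcal V_{d,m}=\iint|y-x|^2\dd\pi_{d,x}(y)\dd\rho(x)$. For $d\ge m$ and an $\ell$-Lipschitz likelihood $f$, Theorem~4.3 of \cite{DY} states that
\begin{equation}
 \|T_df-f\|_{L^2(\rho)}\le\ell\sqrt{\mathcal V_{d,m}}\le\ell\sqrt{\frac{A_m}{d+1}},
 \qquad A_m=\frac{2^{m+1}(2\pi)^mm^{m+1}}{3(m-1)!}.
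 \label{eq:old}
\end{equation}
If also $0<a\le f\le1$, Corollary~4.5 of \cite{DY} bounds $\|R_df-f\|_{L^2(\rho)}$ by $1+a^{-1/2}$ times the right-hand side.

\section{Sharp localization of the scores}
\label{sec:localization}

\subsection{The Nevai score}

Our main result has the same hypotheses as \eqref{eq:old}.

\begin{theorem}[Localization in degree and dimension]
\label{thm:main}
Let $d\ge m\ge1$, and let $f:[-1,1]^m\to\R$ be $\ell$-Lipschitz. Then
\begin{align}
 \|T_df-f\|_{L^2(\rho)}&\le C\ell\,\frac{m^{3/2}}{d},\label{eq:main2}\\
 \|T_df-f\|_\infty&\le C\ell\,\frac{m^{3/2}}{d}\log\Bigl(2+\frac dm\Bigr).\label{eq:maininf}
\end{align}
\end{theorem}

\noindent\emph{See Appendices~\ref{app:uniform} and~\ref{app:L2} for the proof.}

Thus a degree of order $m+\ell m^{3/2}/\tau$ gives $L^2$ accuracy $\tau$, whereas \eqref{eq:old} asks for $A_m\ell^2/\tau^2$. Both estimates are attained by likelihoods with values in $[0,1]$.

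\begin{theorem}[Matching lower bounds]
\label{thm:lower}
Let $d\ge m\ge1$.
\begin{enumerate}
\item[(a)] Let $f(x)=|x|^2/m$, with Lipschitz constant $\ell=2/\sqrt m$. If $d\ge C_0m$, then
\[
 \|T_df-f\|_{L^2(\rho)}\ge\int(T_df-f)\dd\rho\ge c\ell\,\frac{m^{3/2}}d.
\]
\item[(b)] Let $f(x)=m^{-1}\sum_j|x_j|$, with Lipschitz constant $\ell=1/\sqrt m$. Then
\[
 T_df(0)-f(0)\ge c\ell\,\frac{m^{3/2}}d\log\Bigl(2+\frac dm\Bigr).
\]
\item[(c)] The second moment satisfies
\[
 c\,\frac{m^2}d\le\mathcal V_{d,m}\le\sup_x\int|y-x|^2\dd\pi_{d,x}(y)\le C\,\frac{m^2}d.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{See Appendix~\ref{app:lower} for the proof.}

By part (a), additional smoothness does not improve the rate $d^{-1}$. By part (c), the constant $A_m$ in \eqref{eq:old} can be replaced by $Cm^2$, but the intermediate quantity $\sqrt{\mathcal V_{d,m}}$ does decay like $d^{-1/2}$.

\subsection{The Christoffel ratio}

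An absolute error says little in regions where the likelihood is small. For the Christoffel ratio we can control the relative error.

\begin{theorem}[Relative localization of the Christoffel ratio]
\label{thm:christoffel}
Let $f>0$, and suppose that $\log f$ is $b$-Lipschitz on $[-1,1]^m$. If $d\ge2m$ and $d\ge C_0b\sqrt m\log(2+b\sqrt m)$, then
\begin{align}
 \|\log R_df-\log f\|_{L^2(\rho)}&\le Cb\,\frac{m^{3/2}}d\log(2+b\sqrt m),\label{eq:R2}\\
 \|\log R_df-\log f\|_\infty&\le Cb\,\frac{m^{3/2}}d\log\Bigl(2+b\sqrt m+\frac dm\Bigr).\label{eq:Rinf}
\end{align}
Moreover, if $f$ is $\ell$-Lipschitz and $0<a\le f\le1$, then for every $d\ge m$,
\begin{equation}
 \|R_df-f\|_{L^2(\rho)}\le C\,\frac{\ell}{a^2}\,\frac{m^{3/2}}d.
 \label{eq:Rabs}
\end{equation}
\end{theorem}

\noindent\emph{See Appendix~\ref{app:christoffel} for the proof.}

Consider a fixed Lipschitz forward map on the cube with Gaussian noise of variance $\sigma^2$. Then $b=O(\sigma^{-2})$, while $\min f$ is in general exponentially small in $\sigma^{-2}$. The degree required by \eqref{eq:R2} and \eqref{eq:Rinf} is therefore polynomial in $1/\sigma$. Bounds that use the minimum of $f$ require an exponentially large degree.

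\begin{remark}
Let $g$ be one of the functions in Theorem~\ref{thm:lower}, and put $f_t=e^{t(g-1)}$. Since $H_d(f_t)=I+tH_d(g-1)+O(t^2)$, we have $t^{-1}(\log R_df_t-\log f_t)\to T_dg-g$ uniformly as $t\downarrow0$. Hence, for $d\ge C_0m$, the coefficients of $b$ in \eqref{eq:R2} and \eqref{eq:Rinf} are of optimal order on the class $b\sqrt m\le1$.
\end{remark}

\section{Finite-pilot screening guarantees}
\label{sec:screening}

Let $q_1,\ldots,q_M$ be independent prior draws, and set
\[
 \widehat H=\frac1M\sum_{i=1}^ML(q_i)\,\bp_d(\Xi(q_i))\bp_d(\Xi(q_i))^\top.
\]
Let $\widehat T$ and $\widehat R$ be the scores computed from $\widehat H$, regarded as functions on $\X$, and let $\widetilde T$ be $\widehat T$ clipped to $[0,1]$. Fix a budget $\beta\in(0,1)$. For a score $S$, let $A^S$ maximize $\int_AS\dd\mu_0$ subject to $\mu_0(A)=\beta$. The set $A^L$ captures the largest possible posterior mass.

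\begin{corollary}
\label{cor:nevai}
Let $\bar L$ be $\ell$-Lipschitz and $d\ge m$. Then
\[
 \E\bigl[\mu(A^L)-\mu(A^{\widetilde T})\bigr]
 \le\frac1Z\left(\|L-\bar L\circ\Xi\|_{L^2(\mu_0)}+C\ell\,\frac{m^{3/2}}d+\frac{\|\K_d\|_{L^2(\rho)}}{\sqrt M}\right).
\]
\end{corollary}

\begin{proof}
Theorems~4.6 and~4.8 of \cite{DY} together give this inequality with $\|T_d\bar L-\bar L\|_{L^2(\rho)}$ as the middle term. Apply \eqref{eq:main2}.
\end{proof}

When the features determine the likelihood, relative localization removes the factor $1/Z$. The concentration step follows the argument used for least-squares Gram matrices in \cite{CDL}.

\begin{corollary}
\label{cor:christoffel}
Let $L=f\circ\Xi$, where $f$ and $d$ satisfy the hypotheses of \eqref{eq:Rinf}, and let $\delta$ be the right-hand side of \eqref{eq:Rinf}. Let $t,\gamma\in(0,1)$ and
\[
 M\ge3e^\delta\|\K_d\|_\infty\,t^{-2}\log(2s_d/\gamma).
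\]
With probability at least $1-\gamma$, the matrix $\widehat H$ is positive definite and, for every budget $\beta$,
\[
 \mu(A^{\widehat R})\ge e^{-2\delta}\,\frac{1-t}{1+t}\,\mu(A^L).
\]
\end{corollary}

\begin{proof}
Write $H=H_d(f)$ and $x_i=\Xi(q_i)$. The matrices $X_i=f(x_i)H^{-1/2}\bp_d(x_i)\bp_d(x_i)^\top H^{-1/2}$ are independent and positive semidefinite, with mean $I$. By \eqref{eq:R} and \eqref{eq:Rinf}, their norms are $f(x_i)\K_d(x_i)/R_df(x_i)\le\kappa:=e^\delta\|\K_d\|_\infty$. For such matrices, the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} bounds the probability of $\|M^{-1}\sum_iX_i-I\|_{\rm op}>t$ by $2s_de^{-Mt^2/(3\kappa)}\le\gamma$.

Outside this event, $(1-t)H\preceq\widehat H\preceq(1+t)H$. Inverting gives $c_1L\le\widehat R\le c_2L$ with $c_1=(1-t)e^{-\delta}$ and $c_2=(1+t)e^\delta$. Therefore
\[
 c_2\int_{A^{\widehat R}}L\dd\mu_0\ge\int_{A^{\widehat R}}\widehat R\dd\mu_0\ge\int_{A^L}\widehat R\dd\mu_0\ge c_1\int_{A^L}L\dd\mu_0.\qedhere
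\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For uniform features, the Nevai score approximates a Lipschitz likelihood in $L^2$ at the rate $m^{3/2}/d$, and this rate is optimal in both parameters. The Christoffel ratio has the same degree rate in relative error. Its screening guarantee depends on the concentration of the posterior only through the Lipschitz constant of the log-likelihood.

Optimality refers to the best coefficient of $\ell$ in a bound of the form \eqref{eq:old}. The extremal likelihoods have $\ell$ of order $m^{-1/2}$, and for larger $\ell$ the constraint $0\le f\le1$ may allow bounds that are sublinear in $\ell$. The $L^2$ lower bound is proved only for $d\ge C_0m$. We have not tracked the absolute constants or decided whether the logarithm in \eqref{eq:R2} is necessary. Although the required degree is polynomial in $m$, the order of the moment matrix remains exponential in $m$. Gaussian features are not covered by these results.

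\appendix
\section{Proofs of the localization theorems}
\label{app:proofs}

Throughout, $d\ge m$ and $\eps=m/d\in(0,1]$.

\subsection{Univariate estimates}

The Legendre recurrence is $tp_k(t)=a_{k+1}p_{k+1}(t)+a_kp_{k-1}(t)$, where $a_k^2=k^2/(4k^2-1)$. For $0<\theta<\pi$, put
\[
 \varrho_1(\theta)=\tfrac12\sin\theta,\qquad e_k(\theta)=\sqrt{\varrho_1(\theta)}\,p_k(\cos\theta),\qquad
 \kk_n(\theta,\phi)=\sum_{k=0}^ne_k(\theta)e_k(\phi).
\]
Extend $\varrho_1$ and $e_k$ by zero to $\R$, and set $\kk_n=0$ for $n<0$. The $e_k$ are orthonormal in $L^2(\R)$. On $(0,\pi)$ write $e_k=\tilde e_k+r_k$, where $\tilde e_k(\theta)=\sqrt{2/\pi}\cos((k+\frac12)\theta-\frac\pi4)$. We use three classical estimates:
\begin{align}
 e_k(\theta)^2&\le C\min\{1,(k+1)\sin\theta\},\label{eq:F1}\\
 |r_k(\theta)|&\le C\min\{1,((k+1)\sin\theta)^{-1}\},\label{eq:F2}\\
 \kk_n(\theta,\theta)&\ge c(n+1)\min\{1,(n+1)\sin\theta\}.\label{eq:F3}
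\end{align}
The first two follow from $|P_k|\le1$ and \cite[Theorems~7.3.3 and~8.21.13]{Szego}. The third is the Legendre case of \cite[Theorem~6.3.28]{Nevai}. Together, \eqref{eq:F1} and \eqref{eq:F3} give
\begin{equation}
 p_k(t)^2\le\frac C{n+1}\sum_{i=0}^np_i(t)^2,\qquad 0\le k\le n+1,\quad |t|\le1.
 \label{eq:flat}
\end{equation}

We also need the off-diagonal bound
\begin{equation}
 |\kk_n(\theta,\phi)|\le C/|\theta-\phi|.
 \label{eq:off}
\end{equation}
To obtain it, recall that $P_n(t)-P_{n+1}(t)=(1-t)P_n^{(1,0)}(t)$, and that $|P_n^{(1,0)}(\cos\theta)|\le C(n+1)^{-1/2}\theta^{-3/2}$ for $\theta\le\pi/2$ \cite[(4.5.4) and Theorem~7.32.2]{Szego}. With \eqref{eq:F1}, this gives $\sqrt{(n+1)\sin\theta}\,|(P_{n+1}-P_n)(\cos\theta)|\le C\theta$ on $(0,\pi)$. The Christoffel--Darboux formula
\[
 \sum_{k=0}^np_k(t)p_k(t')=(n+1)\frac{(P_{n+1}-P_n)(t)P_n(t')-P_n(t)(P_{n+1}-P_n)(t')}{t-t'}
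\]
then yields $|\kk_n(\theta,\phi)|\le C(\theta+\phi)/|\cos\theta-\cos\phi|$. This proves \eqref{eq:off} when $\theta+\phi\le\pi$. The other case follows by reflecting both angles about $\pi/2$.

Define
\[
 D_n(u)=\frac1\pi\sum_{k=0}^n\cos\bigl((k+\tfrac12)u\bigr)=\frac{\sin((n+1)u)}{2\pi\sin(u/2)},\qquad|u|\le\pi,
\]
with $D_n(u)=0$ if $|u|>\pi$ or $n<0$. Then $D_n$ is even, $|D_n(u)|\le1/(2|u|)$, and $\int D_n^2=(n+1)/\pi$ for $n\ge0$. The next lemma is a mean-square form of the classical equiconvergence of Legendre and trigonometric kernels.

\begin{lemma}
\label{lem:equi}
Let $E_n(\theta)=\int_\R|\kk_n(\theta,\theta+u)-D_n(u)|^2\dd u$. Then $\int E_n\varrho_1\dd\theta\le C$ for all $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:off}, the region $|u|>\frac12\sin\theta$ contributes at most $C/\sin\theta$ to $E_n(\theta)$. In the remaining region put $\phi=\theta+u$. There $\phi\in(0,\pi)$, and both $\sin\phi$ and $\sin\frac{\theta+\phi}2$ are at least $\frac12\sin\theta$. We have
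\[
 \kk_n(\theta,\phi)-D_n(u)=\sum_{k\le n}r_k(\theta)e_k(\phi)+\sum_{k\le n}\tilde e_k(\theta)r_k(\phi)+\frac1\pi\sum_{k\le n}\sin\bigl((k+\tfrac12)(\theta+\phi)\bigr).
\]
By \eqref{eq:F2}, $\sum_kr_k(\theta)^2\le C/\sin\theta$. Hence the square of the first sum has $\phi$-integral at most $C/\sin\theta$. The third sum is at most $1/\sin\frac{\theta+\phi}2$ in modulus, on an interval of length $\sin\theta$, so it contributes at most $C/\sin\theta$ as well.

For the second sum, use $\varrho_1(\theta)\le\sin\phi$ and integrate first in $\theta$. Orthogonality of the functions $e^{\mathrm i(k+1/2)\theta}$ on $(0,2\pi)$ gives $\int_0^\pi|\sum_kv_k\tilde e_k|^2\le C\sum_kv_k^2$ for real $v_k$. The contribution is therefore at most $C\int_0^\pi\sin\phi\sum_kr_k(\phi)^2\dd\phi\le C$.
\end{proof}

\subsection{Degree growth and averaged kernels}

\begin{lemma}
\label{lem:growth}
Let $Q_n(x)=\sum_{|\alpha|=n}p_\alpha(x)^2$. For all $n,m\ge1$ and $x\in[-1,1]^m$,
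\[
 Q_n(x)\le\frac{Cm}n\,\K_{n-1}(x).
\]
\end{lemma}

\begin{proof}
Write $nQ_n=\sum_j\sum_{|\alpha|=n}\alpha_jp_\alpha^2$. By \eqref{eq:flat}, $\alpha_jp_{\alpha_j}(x_j)^2\le C\sum_{i<\alpha_j}p_i(x_j)^2$. After this substitution, for each $j$, every multi-index of degree at most $n-1$ occurs exactly once.
\end{proof}

We use the coordinates $x_j=\cos\theta_j$ and $y_j=\cos(\theta_j+u_j)$, where $\theta\in(0,\pi)^m$ and $u\in\R^m$. Put $\Delta=y-x$, $\varrho(\theta)=\prod_j\varrho_1(\theta_j)$, $e_\alpha(\theta)=\prod_je_{\alpha_j}(\theta_j)$, and $\mathsf K_n(\theta,\phi)=\sum_{|\alpha|\le n}e_\alpha(\theta)e_\alpha(\phi)$. For integers $1\le h\le h_*:=\lceil1/(2\eps)\rceil$, define the normalized de la Vall\'ee Poussin means
\[
 \psi_h(\theta,u)=\mathsf K_d(\theta,\theta)^{-1/2}\,\frac1h\sum_{i=0}^{h-1}\mathsf K_{d-i}(\theta,\theta+u).
\]
Note that $h\eps\le1$ and $d-h+1>d/2$. The measure $\psi_1(\theta,u)^2\dd u$ is $\pi_{d,x}$ in these coordinates. An unlabelled norm $\|\cdot\|$ is the norm of $L^2(\mathrm du)$ at fixed $\theta$. We also use the space $\HH=L^2(\varrho(\theta)\dd\theta\dd u)$.

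\begin{lemma}
\label{lem:means}
For every $\theta$, every $j$, and $1\le h\le h_*$,
\[
 \|\psi_h\|\le1,\qquad\|\psi_1-\psi_h\|^2\le Ch\eps,\qquad\|\Delta_j\psi_h\|^2\le C\eps/h.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:growth}, $Q_n\le C\eps\K_d$ for $d/2\le n\le d+1$. Averaging multiplies the terms of $\mathsf K_d$ by numbers in $[0,1]$, and changes only those of the top $h-1$ degrees. This proves the first two bounds. The Christoffel--Darboux formula in the $j$th variable gives the identity, also used in \cite{DY},
\[
 (y_j-x_j)K_n(x,y)=\sum_{|\alpha|=n}a_{\alpha_j+1}\bigl[p_\alpha(x)p_{\alpha+\mathbf e_j}(y)-p_{\alpha+\mathbf e_j}(x)p_\alpha(y)\bigr],
\]
where $\mathbf e_j$ is the $j$th unit vector. Average over $d-h<n\le d$. Each of the two resulting sums is orthogonal in $y$, so
\[
 \|\Delta_j\psi_h\|^2\le\frac C{h^2\K_d}\sum_{d-h<n\le d}(Q_n+Q_{n+1})\le\frac{C\eps}h.\qedhere
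\]
\end{proof}

\paragraph{Separating one coordinate.}
Fix $j$, and let a prime denote the remaining coordinates. For $0\le n\le d$, put
\[
 \zeta_n(\theta',u')=\Bigl(\sum_{|\alpha'|\le d}e_{\alpha'}(\theta')^2\Bigr)^{-1/2}\sum_{|\alpha'|=d-n}e_{\alpha'}(\theta')e_{\alpha'}(\theta'+u').
\]
These functions are orthogonal in $L^2(\mathrm du')$. Their squared norms $w_n=w_n(\theta')$ sum to one. When $m=1$, we have $\zeta_n=w_n=\one_{\{n=d\}}$. Define
\[
 S_j=\sum_nw_n\kk_n(\theta_j,\theta_j),\qquad\bar S_j=\frac1\pi\sum_nw_n(n+1),\qquad\mathsf v_{n,h}=\frac1h\sum_{i=0}^{h-1}\kk_{n-i}.
\]
The quantity $\bar S_j$ does not depend on $\theta_j$, and
\begin{equation}
 \psi_h(\theta,u)=S_j^{-1/2}\sum_n\zeta_n(\theta',u')\,\mathsf v_{n,h}(\theta_j,\theta_j+u_j).
 \label{eq:slice}
\end{equation}
Lemma~\ref{lem:growth} in dimension $m-1$ gives the first of the following bounds, which is trivial for $m=1$. The second follows from the first by summation:
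\begin{equation}
 w_n\le C\eps\quad(n\le d/2),\qquad\sum_{n+1\ge c/\eps}w_n\ge\frac12.
 \label{eq:w}
\end{equation}
From \eqref{eq:F1}, \eqref{eq:F3}, and \eqref{eq:w}, we obtain
\begin{equation}
 \bar S_j\ge\frac c\eps,\qquad S_j\ge\frac c\eps\min\Bigl\{1,\frac{\sin\theta_j}\eps\Bigr\},\qquad c\,\bar S_j\sin\theta_j\le S_j\le C\bar S_j.
 \label{eq:S}
\end{equation}

\begin{lemma}
\label{lem:coordinate}
Let $1\le h\le h_*$ and $1\le j\le m$.
\begin{enumerate}
\item[(a)] There is a function $\tilde\psi_{h,j}(\theta',u)$, independent of $\theta_j$ and even in $u_j$, such that
\[
 \|\psi_h-\tilde\psi_{h,j}\|_\HH^2\le C\eps,\qquad\sup_{\theta'}\int|u_j|^{3/2}\tilde\psi_{h,j}^2\dd u\le C\eps.
\]
\item[(b)] For $\lambda\ge\eps$, we have $\|\Delta_j\one_{\{|\Delta_j|>\lambda\}}\psi_h\|_\HH^2\le C\eps/(h^2\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\tilde\psi_{h,j}=\bar S_j^{-1/2}\sum_n\zeta_n\,h^{-1}\sum_{i=0}^{h-1}D_{n-i}(u_j)$. The moment bound follows from orthogonality of the $\zeta_n$, the estimate $|D_n(u)|\le\one_{\{|u|\le\pi\}}/(2|u|)$, and $\bar S_j\ge c/\eps$. Put $\vartheta=(S_j/\bar S_j)^{1/2}$. By \eqref{eq:slice} and convexity,
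\[
 \|\vartheta\psi_h-\tilde\psi_{h,j}\|^2\le\bar S_j^{-1}\sum_nw_n\,\frac1h\sum_{i=0}^{h-1}E_{n-i}(\theta_j).
\]
Since $S_j=\sum_nw_n\int\kk_n(\theta_j,\cdot)^2$ and $\bar S_j=\sum_nw_n\int D_n^2$, the reverse triangle inequality gives
\[
 \|(1-\vartheta)\psi_h\|^2\le(1-\vartheta)^2\le\bar S_j^{-1}\sum_nw_nE_n(\theta_j).
\]
Integrate both bounds in $\theta_j$ using Lemma~\ref{lem:equi}, apply $\bar S_j\ge c/\eps$, and then integrate in $\theta'$.

(b) In this part $\theta$ and $\phi$ denote single angles. We have $\mathsf v_{n,h}(\theta,\phi)=\sum_{k\ge0}\omega_ke_k(\theta)e_k(\phi)$, where $\omega_k=\min\{1,(n+1-k)_+/h\}$ for $k\in\mathbb Z$. The first differences of $\omega$ are at most $1/h$ in modulus, and its absolute second differences sum to $2/h$. Use the recurrence to expand $(\cos\phi-\cos\theta)^2\mathsf v_{n,h}$ in the products $e_k(\theta)e_l(\phi)$. The coefficients at $(k,k+2)$ and $(k+2,k)$ equal $a_{k+1}a_{k+2}(\omega_k-2\omega_{k+1}+\omega_{k+2})$. The coefficient at $(k,k)$ equals
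\[
 -2a_{k+1}^2(\omega_{k+1}-2\omega_k+\omega_{k-1})+2(a_k^2-a_{k+1}^2)(\omega_k-\omega_{k-1}),
\]
and all other coefficients vanish. Since $\sum_k|a_k^2-a_{k+1}^2|<\infty$ and $|e_k|\le C$, it follows that $(\cos\phi-\cos\theta)^2|\mathsf v_{n,h}|\le C/h$.

By \eqref{eq:S}, $\varrho_1(\theta)/S_j\le C\eps(\sin\theta+\eps)$. Thus \eqref{eq:slice} bounds the squared norm in (b) by
\[
 \frac{C\eps}{h^2}\int_0^\pi\!\!\int_0^\pi\one_{\{|\cos\phi-\cos\theta|>\lambda\}}\frac{\sin\theta+\eps}{(\cos\phi-\cos\theta)^2}\dd\theta\dd\phi
 \le\frac{C\eps}{h^2}\Bigl(\frac1\lambda+\frac\eps{\lambda^2}\Bigr).\qedhere
\]
\end{proof}

\subsection{Uniform localization}
\label{app:uniform}

\begin{lemma}
\label{lem:shell}
Let $1\le N\le h_*$, and let $W\ge0$ be measurable on $\R^m$. Suppose that functions $g_h$, $N\le h\le h_*$, satisfy
\[
 \|g_N\|\le1,\qquad\|g_N-g_h\|^2\le Ch\eps,\qquad\|Wg_h\|^2\le Cm\eps/h.
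\]
Then, for $0<r\le r'$,
\begin{align}
 \int\min\{1,W^2/r^2\}\,g_N^2\dd u&\le C\sqrt m\,\eps/r,\label{eq:tail}\\
 \int_{r\le W\le r'}Wg_N^2\dd u&\le C\sqrt m\,\eps\bigl(1+\log(r'/r)\bigr).\label{eq:shell}
\end{align}
\end{lemma}

\begin{proof}
Put $t=\sqrt m/r$. For each $h\in[N,h_*]$, the left side of \eqref{eq:tail} is at most
\[
 2\|g_N-g_h\|^2+2r^{-2}\|Wg_h\|^2.
\]
If $t\le N$, take $h=N$ to get $C\eps t^2/N\le C\eps t$. If $N<t\le h_*$, take $h=\lfloor t\rfloor$. If $t>h_*$, the integral is at most $1\le2\eps t$. This proves \eqref{eq:tail}. It follows that each shell $\{2^ir\le W<2^{i+1}r\}$ contributes at most $C\sqrt m\,\eps$ to \eqref{eq:shell}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:maininf}]
By Lemma~\ref{lem:means}, Lemma~\ref{lem:shell} applies with $N=1$, $g_h=\psi_h(\theta,\cdot)$, and $W=|\Delta|\le2\sqrt m$. Taking $r=\sqrt m\,\eps$ and $r'=2\sqrt m$ gives
\[
 \int|y-x|\dd\pi_{d,x}(y)\le C\sqrt m\,\eps\log(2+1/\eps).
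\]
This holds in the open cube, and on its boundary by continuity. Multiplying by $\ell$ proves \eqref{eq:maininf}.
\end{proof}

For $b>0$, the same lemma with $r=1/b$ gives
\begin{equation}
 \int\min\{b^2|y-x|^2,\,b|y-x|\}\dd\pi_{d,x}(y)\le Cb\sqrt m\,\eps\log(2+b\sqrt m).
 \label{eq:mixed}
\end{equation}

\subsection{Mean-square localization}
\label{app:L2}

By scaling, Lipschitz extension, and mollification, it suffices to prove \eqref{eq:main2} for smooth $f$ on $\R^m$ with $|\nabla f|\le1$. Put
\[
 F(\theta)=f(\cos\theta_1,\ldots,\cos\theta_m),\qquad G(\theta,u)=F(\theta+u)-F(\theta).
\]
Then $|G|\le|\Delta|\le|u|$ and $(T_df-f)(x)=\int G\psi_1^2\dd u$. If $\theta_j$ and $\theta_j+u_j$ lie in $[0,\pi]$, concavity of the sine gives
\begin{equation}
 |u_j|\sin z\le2|\Delta_j|\qquad\text{for every $z$ between $\theta_j$ and $\theta_j+u_j$}.
 \label{eq:concave}
\end{equation}

We first record the standard bound for creation and annihilation operators in the Walsh basis.

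\begin{lemma}
\label{lem:walsh}
Let $\Phi:\{-1,1\}^m\to\R$, and let $O_j\Phi$ be its odd part in the $j$th variable. For $v\in\R^m$ and uniformly distributed $\sigma\in\{-1,1\}^m$,
\[
 \E\bigl[(v\cdot\sigma)^2\Phi(\sigma)^2\bigr]\le4|v|^2\Bigl(\E\Phi^2+\sum_j\E(O_j\Phi)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\Phi=\sum_A\hat\Phi(A)\prod_{j\in A}\sigma_j$, so that $\sum_j\E(O_j\Phi)^2=\sum_A|A|\hat\Phi(A)^2$. The coefficient of $(v\cdot\sigma)\Phi$ at $A$ is
\[
 \sum_{j\notin A}v_j\hat\Phi(A\cup\{j\})+\sum_{j\in A}v_j\hat\Phi(A\setminus\{j\}).
\]
The squares of these two sums are at most $|v|^2\sum_{j\notin A}\hat\Phi(A\cup\{j\})^2$ and $|A|\sum_{j\in A}v_j^2\hat\Phi(A\setminus\{j\})^2$, respectively. Summed over $A$, each is at most $|v|^2\sum_A(|A|+1)\hat\Phi(A)^2$.
\end{proof}

Lemma~\ref{lem:means} bounds $\|G(\psi_h-\psi_{2h})\|_\HH$ by $C\sqrt{m\eps/h}$. The next lemma gains an additional factor. As in the Maurey--Pisier proof of Gaussian concentration \cite{Pisier}, we fix an intermediate point of a path and use the randomness of the velocity.

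\begin{lemma}[Long displacements]
\label{lem:long}
Let $2h\le h_*$ and $\varphi_h=\psi_h-\psi_{2h}$. Then
\[
 \|G\varphi_h\|_\HH\le C\sqrt{m\eps/h}\;\min\{h,m\}^{-1/6}.
\]
\end{lemma}

\begin{proof}
Extend $\sqrt\varrho\,\varphi_h$ by zero to $\R^{2m}$. For $s\in[0,1]$, put $\Psi_s(z,u)=(\sqrt\varrho\,\varphi_h)(z-su,u)$. In this proof, $\|\cdot\|_2$ is the norm of $L^2(\R^{2m})$. Since $G=\int_0^1\nabla F(\theta+su)\cdot u\dd s$, Minkowski's inequality gives
\[
 \|G\varphi_h\|_\HH\le\int_0^1\|(\nabla F(z)\cdot u)\Psi_s\|_2\dd s.
\]
Fix $s$. By Lemma~\ref{lem:means}, $\|\Psi_s\|_2^2\le Ch\eps$.

We claim that the odd part of $\Psi_s$ in $u_j$ satisfies $\|O_j\Psi_s\|_2^2\le C\eps$. Let $\tilde\varphi=\tilde\psi_{h,j}-\tilde\psi_{2h,j}$, and define
\[
 \Phi_j(z,u)=\Bigl(\varrho_1(z_j)\prod_{i\ne j}\varrho_1(z_i-su_i)\Bigr)^{1/2}\tilde\varphi(z'-su',u).
\]
This function is even in $u_j$. The function $\sqrt{\varrho_1}$ is $\frac12$-H\"older and has bounded variation on $\R$, so
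\[
 \int_\R\bigl(\sqrt{\varrho_1(t-v)}-\sqrt{\varrho_1(t)}\bigr)^2\dd t\le C|v|^{1/2}\,|v|.
\]
Lemma~\ref{lem:coordinate}(a) now proves the claim:
\[
 \|O_j\Psi_s\|_2^2\le\|\Psi_s-\Phi_j\|_2^2\le2\|\varphi_h-\tilde\varphi\|_\HH^2+C\sup_{\theta'}\int|u_j|^{3/2}\tilde\varphi^2\dd u\le C\eps.
\]

Let $\lambda\ge\eps$. Split the sum
\[
 \nabla F(z)\cdot u=-\sum_j(\partial_jf)(\cos z_1,\ldots,\cos z_m)\,u_j\sin z_j
\]
as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the terms with $|u_j\sin z_j|\le2\lambda$. For fixed $z$ and $|u_1|,\ldots,|u_m|$, we have $\Sigma_1=v\cdot\sigma$, where $\sigma_j=\operatorname{sgn}u_j$ and $v$ is a fixed vector with $|v|\le2\lambda$. Apply Lemma~\ref{lem:walsh} and integrate over the fixed variables to get
\[
 \|\Sigma_1\Psi_s\|_2^2\le C\lambda^2(h+m)\eps.
\]
On the support of $\Psi_s$, inequality \eqref{eq:concave} and the Cauchy--Schwarz inequality give $\Sigma_2^2\le4\sum_j\Delta_j^2\one_{\{|\Delta_j|>\lambda\}}$, with $\Delta$ evaluated at $\theta=z-su$. By Lemma~\ref{lem:coordinate}(b),
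\[
 \|\Sigma_2\Psi_s\|_2^2\le Cm\eps/(h^2\lambda).
\]
Take $\lambda=k^{1/3}/h$ with $k=\min\{h,m\}$, so that $\lambda\ge1/h\ge\eps$. Since $(h+m)/h\le2m/k$, both bounds are at most $C(m\eps/h)k^{-1/3}$.
\end{proof}

\begin{lemma}[Short displacements]
\label{lem:short}
If $m^2\le N\le h_*$, then $\bigl\|\int G\psi_N^2\dd u\bigr\|_{L^2(\varrho)}\le C\sqrt m\,\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a convolution.}
Let $\Pi_j$ average over $\theta_j$ with density $\varrho_1$ and over the sign of $u_j$. The $\Pi_j$ are commuting orthogonal projections on $\HH$. Put $g_h=\Pi_1\cdots\Pi_m\psi_h$. This function depends only on $u$ and is even in each coordinate. As in the Efron--Stein inequality \cite{ES}, $I-\Pi_1\cdots\Pi_m\preceq\sum_j(I-\Pi_j)$. Hence Lemma~\ref{lem:coordinate}(a) gives
\[
 \|\psi_N-g_N\|_\HH^2\le\sum_j\|\psi_N-\Pi_j\psi_N\|_\HH^2\le Cm\eps.
\]
By Minkowski's inequality, \eqref{eq:concave} with $z=\theta_j$, and Lemma~\ref{lem:means},
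\[
 \|u_jg_h\|\le\int\frac{2\|\Delta_j\psi_h\|}{\sin\theta_j}\,\varrho(\theta)\dd\theta\le C\sqrt{\eps/h}.
\]
Also $\|g_N\|\le1$ and $\|g_N-g_h\|^2\le Ch\eps$ for $h\ge N$, because projections are contractions. Thus Lemma~\ref{lem:shell} applies with $W=|u|$ to the measure $\dd\nu=g_N^2\dd u$, and $\int|u|^2\dd\nu\le Cm\eps/N$.

Define $\mathcal LF(\theta)=\int(F(\theta+u)-F(\theta))\dd\nu(u)$. At each $\theta$,
\[
 \Bigl|\int G\psi_N^2\dd u-\mathcal LF\Bigr|\le\|\psi_N-g_N\|\,\bigl(\||\Delta|\psi_N\|+\||u|g_N\|\bigr)\le C\sqrt{m\eps/N}\,\|\psi_N-g_N\|.
\]
The $L^2(\varrho)$ norm of this difference is at most $Cm\eps/\sqrt N\le C\eps$. It remains to bound $\mathcal LF$.

\emph{Step 2: the prior as a mixture of boxes.}
Let $t_1,\ldots,t_m$ be independent with density $\frac12(\pi-2t)\cos t$ on $(0,\pi/2)$. Given these, let $\theta$ be uniform on the box $\Omega=\prod_j(t_j,\pi-t_j)$. Then $\theta$ has density $\varrho$. Let $\tau$ be the distance from $\theta$ to $\partial\Omega$. Since $\E(\pi-2t_j)^{-1}=\frac12$, a union bound gives
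\begin{equation}
 \Pp(\tau<r)\le mr,\qquad r>0.
 \label{eq:boundary}
\end{equation}
Extend $F|_\Omega$ to $\R^m$ by successive reflections in the faces of $\Omega$. The extension $F_\Omega$ is periodic and $1$-Lipschitz. Since $\nu$ is even in each coordinate, $\mathcal LF_\Omega$ is invariant under the same reflections. Its mean square over $\Omega$ therefore equals its mean square over a period cell.

By evenness and \eqref{eq:tail}, the Fourier multiplier of $\mathcal L$ at $\xi\in\R^m$ has modulus
\[
 \int\bigl(1-\cos(\xi\cdot u)\bigr)\dd\nu\le2\int\min\{1,|\xi|^2|u|^2\}\dd\nu\le C\sqrt m\,\eps\,|\xi|.
\]
Parseval's identity and $|\nabla F_\Omega|\le1$ give $\E[\,|\mathcal LF_\Omega(\theta)|^2\mid\Omega]\le Cm\eps^2$.

\emph{Step 3: displacements that leave the box.}
The increments of $F$ and $F_\Omega$ at $\theta$ agree for $|u|<\tau$, and differ by at most $2|u|$ otherwise. Splitting at $|u|=1/m$ and using \eqref{eq:shell}, we obtain
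\[
 |\mathcal LF(\theta)-\mathcal LF_\Omega(\theta)|\le2\int_{|u|\ge\tau}|u|\dd\nu
 \le2m\int|u|^2\dd\nu+C\sqrt m\,\eps\Bigl(1+\log_+\frac1{m\tau}\Bigr).
\]
The first term is at most $Cm^2\eps/N\le C\eps$. By \eqref{eq:boundary}, $\E\log_+^2(1/(m\tau))\le2$. Together with Step~2, this gives $\E|\mathcal LF(\theta)|^2\le Cm\eps^2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main2}]
Let $N$ be the largest power of two not exceeding $\min\{2m^2,h_*\}$. With $h$ running over the powers of two in $[1,N)$, telescoping gives
\[
 \psi_1^2=\sum_h\varphi_h\bigl[(\psi_1-\psi_h)+(\psi_1-\psi_{2h})\bigr]+2\psi_N(\psi_1-\psi_N)+\psi_N^2.
\]
Multiply by $G$, integrate in $u$, and take the $L^2(\varrho)$ norm. The bounds of Lemma~\ref{lem:means} hold at every $\theta$. Hence the Cauchy--Schwarz inequality in $u$ and Lemma~\ref{lem:long} bound the contribution of the sum by
\[
 C\sum_h\sqrt{h\eps}\,\|G\varphi_h\|_\HH\le C\sqrt m\,\eps\sum_h\min\{h,m\}^{-1/6}\le C\sqrt m\,\eps\bigl(1+m^{-1/6}\log(2m)\bigr)\le C\sqrt m\,\eps.
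\]
The middle term contributes at most $C\sqrt{m\eps/N}\sqrt{N\eps}=C\sqrt m\,\eps$. If $N\ge m^2$, the last term is covered by Lemma~\ref{lem:short}. Otherwise $N>h_*/2\ge1/(4\eps)$, and its contribution is at most $\sup_\theta\|G\psi_N\|\le C\sqrt{m\eps/N}\le C\sqrt m\,\eps$. Since $\sqrt m\,\eps=m^{3/2}/d$, this completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower bounds}
\label{app:lower}

\begin{lemma}
\label{lem:slack}
At every point of the open cube, $\sum_j1/\bar S_j\ge cm^2/d$.
\end{lemma}

\begin{proof}
Draw $\alpha$ from $\{|\alpha|\le d\}$ with probability $p_\alpha(x)^2/\K_d(x)$, and let $n_j=d-|\alpha|+\alpha_j$. The law of $n_j$ is proportional to $w_n\kk_n(\theta_j,\theta_j)$. Since $\kk_n(\theta_j,\theta_j)$ is nondecreasing in $n$, Chebyshev's association inequality gives $\E(n_j+1)\ge\pi\bar S_j$. Given the other coordinates of $\alpha$, each value of $\alpha_j$ has probability at most $C/(n_j+1)$, by \eqref{eq:flat}. Hence $\E(\alpha_j+1)\ge c\,\E(n_j+1)\ge c\bar S_j$. Summing over $j$ gives $\sum_j\bar S_j\le C(d+m)\le Cd$. The Cauchy--Schwarz inequality finishes the proof.
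\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:slice}, the angle $\phi=\theta_j+u_j$ has density $S_j^{-1}\sum_nw_n\kk_n(\theta_j,\phi)^2$ under $\pi_{d,x}$. We combine this with the univariate identity
\begin{equation}
 (\cos\phi-\cos\theta)\kk_n(\theta,\phi)=a_{n+1}\bigl[e_n(\theta)e_{n+1}(\phi)-e_{n+1}(\theta)e_n(\phi)\bigr].
 \label{eq:CD}
\end{equation}
By \eqref{eq:F1}, \eqref{eq:F2}, and the Riemann--Lebesgue lemma, $e_n^2\to1/\pi$ and $e_ne_{n+1}\to(\cos\theta)/\pi$ weakly on $(0,\pi)$.

(c) The upper bound is Lemma~\ref{lem:means} with $h=1$. By \eqref{eq:CD},
\[
 \int(y_j-x_j)^2\dd\pi_{d,x}=S_j^{-1}\sum_nw_na_{n+1}^2\,(e_n^2+e_{n+1}^2)(\theta_j).
\]
We have $S_j\le C\bar S_j$, $a_{n+1}^2\ge\frac14$, and $\inf_n\int e_n^2\varrho_1>0$. The average over $\theta_j$ is therefore at least $c/\bar S_j$. Average over $\theta'$, sum over $j$, and apply Lemma~\ref{lem:slack}.

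(a) Write $y_j^2-x_j^2=(y_j-x_j)^2+2x_j(y_j-x_j)$. Then \eqref{eq:CD} gives
\[
 \int(y_j^2-x_j^2)\dd\pi_{d,x}=S_j^{-1}\sum_nw_n\gamma_n(\theta_j),\qquad
 \gamma_n=a_{n+1}^2(e_n^2+e_{n+1}^2)-2a_{n+1}e_ne_{n+1}\cos\theta.
\]
The $\gamma_n$ are uniformly bounded, and
\[
 \Gamma_n:=\int\gamma_n\varrho_1\dd\theta\longrightarrow\int\Bigl(\frac1{2\pi}-\frac{\cos^2\theta}\pi\Bigr)\varrho_1\dd\theta=\frac1{6\pi}.
\]
Let $\eta_n=\int_0^\pi|\pi\kk_n(\theta,\theta)/(n+1)-1|\dd\theta$. By \eqref{eq:F1}, \eqref{eq:F2}, and bounded convergence, $\eta_n\to0$. Since $\varrho_1\bar S_j/S_j\le C$ by \eqref{eq:S},
\[
 \Bigl|\bar S_j\int\frac{\sum_nw_n\gamma_n}{S_j}\,\varrho_1\dd\theta_j-\sum_nw_n\Gamma_n\Bigr|
 \le C\int_0^\pi\Bigl|1-\frac{S_j}{\bar S_j}\Bigr|\dd\theta_j
 \le C\,\frac{\sum_nw_n(n+1)\eta_n}{\sum_nw_n(n+1)}.
\]
For each fixed $n_0$, \eqref{eq:w} and $d\ge1/\eps$ show that $\sum_{n\le n_0}w_n\to0$ as $\eps\to0$, uniformly in $m$, $j$, and $\theta'$. With the same uniformity, the right-hand side above tends to zero and $\sum_nw_n\Gamma_n\to1/(6\pi)$. Thus, for $\eps\le1/C_0$, the $\theta_j$-average of $\int(y_j^2-x_j^2)\dd\pi_{d,x}$ is at least $c/\bar S_j$. Lemma~\ref{lem:slack} gives $\int(T_df-f)\dd\rho\ge cm/d$, which is the assertion because $\ell=2/\sqrt m$.

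(b) Take $\theta=\pi/2$ in \eqref{eq:CD}. We have $e_k(\pi/2)=0$ for odd $k$ and $|e_k(\pi/2)|\ge c$ for even $k$. If $k$ is the odd member of $\{n,n+1\}$, then
\[
 \int_0^\pi|\cos\phi|\,\kk_n(\pi/2,\phi)^2\dd\phi\ge c\int_0^\pi\frac{e_k(\phi)^2}{|\cos\phi|}\dd\phi\ge c\log(n+2).
\]
For large $k$, the last step follows by integrating over $1/k\le u\le1$ the bound $e_k(\pi/2+u)^2\ge\pi^{-1}\sin^2((k+\frac12)u)-Ck^{-2}$, which comes from \eqref{eq:F2}. For the remaining $k$ it follows from positivity. By \eqref{eq:w} and \eqref{eq:S}, $\int|y_j|\dd\pi_{d,0}\ge c\log(2+1/\eps)/\bar S_j$. Average over $j$ and apply Lemma~\ref{lem:slack}.
\end{proof}

\subsection{Relative localization of the Christoffel ratio}
\label{app:christoffel}

We combine Nevai's comparison of Christoffel functions \cite{Nevai} with a fast decreasing polynomial in the sense of Ivanov and Totik \cite{IT}. Localization by a radial polynomial factor is also the method of \cite{KL,PPL}. Here the factor only has to offset the growth of $f^{\pm1}$, so its degree does not increase with $d$.

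\begin{lemma}
\label{lem:peak}
Let $b>0$. There is an integer $0\le r\le Cb\sqrt m\log(2+b\sqrt m)$ with the following property. For each $x\in[-1,1]^m$, some polynomial $U$ of degree at most $r$ satisfies
\[
 U(x)=1,\qquad U(y)^2\le\min\{1,4e^{-b|y-x|}\}\quad\text{for }y\in[-1,1]^m.
\]
\end{lemma}

\begin{proof}
Put $B=2b\sqrt m$ and $s=|y-x|/(2\sqrt m)\in[0,1]$, so that $b|y-x|=Bs$. If $B\le1$, take $U=1$ and $r=0$. Otherwise let $n=\lceil B\rceil$ and $J=\lceil\log_2B\rceil$. With $\mathsf C_n$ the Chebyshev polynomial of the first kind, set
\[
 U(y)=\prod_{i=1}^J\frac{\mathsf C_n(1+2\cdot4^{-i}-2s^2)}{\mathsf C_n(1+2\cdot4^{-i})}.
\]
This is a polynomial in $y$ of degree $r=2nJ$. Each factor equals one at $x$ and has modulus at most one on the cube. If $2^{-i}\le s\le2^{1-i}$, the $i$th numerator has modulus at most one, while the $i$th denominator equals $\cosh(2n\operatorname{arsinh}2^{-i})\ge\frac12e^{n2^{-i}}$. Hence $U^2\le4e^{-Bs}$ there. If $s\le2^{-J}$, then $Bs\le1$ and $U^2\le1\le4e^{-Bs}$.
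\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:christoffel}]
Fix $x$, and let $U$ be any polynomial of degree at most $r\le d$ with $U(x)=1$. We claim that
\begin{equation}
 \frac{\K_d(x)}{\K_{d+r}(x)}\Bigl(\int\frac{U^2}f\dd\pi_{d+r,x}\Bigr)^{-1}\le R_df(x)\le\frac{\K_d(x)}{\K_{d-r}(x)}\int U^2f\dd\pi_{d-r,x}.
 \label{eq:sandwich}
\end{equation}
For the upper bound, insert $p=UK_{d-r}(x,\cdot)/\K_{d-r}(x)$ in \eqref{eq:R}. For the lower bound, let $\deg p\le d$ and $p(x)=1$. The reproducing property and the Cauchy--Schwarz inequality give
\[
 1=\Bigl(\int K_{d+r}(x,\cdot)\,pU\dd\rho\Bigr)^2\le\Bigl(\int p^2f\dd\rho\Bigr)\,\K_{d+r}(x)\int\frac{U^2}f\dd\pi_{d+r,x}.
\]

Now take $U$ and $r$ from Lemma~\ref{lem:peak}; the case $b=0$ is trivial. If $C_0$ is large enough, then $r\le d/2$, and so $d-r\ge d/2\ge m$. By Lemma~\ref{lem:growth}, the logarithms of both kernel ratios in \eqref{eq:sandwich} are at most $C\eps r$ in modulus.

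Put $g=\log f$, $z=b|y-x|$, and $v=\pm(g(y)-g(x))$, so that $|v|\le z$. Then
\[
 U(y)^2e^v\le1+v+4\min\{z^2,z\}.
\]
Indeed, for $z\le1$ the left side is at most $e^v\le1+v+v^2$. For $z>1$ it is at most $4\le1+v+4z$. Integrate this inequality against $\pi_{d-r,x}$ with the plus sign, and against $\pi_{d+r,x}$ with the minus sign. Using $\log t\le t-1$, \eqref{eq:mixed} at the degrees $d\pm r$, and \eqref{eq:sandwich}, we obtain
\[
 T_{d+r}g-g-\mathcal E\le\log R_df-g\le T_{d-r}g-g+\mathcal E,\qquad\mathcal E=Cb\sqrt m\,\eps\log(2+b\sqrt m).
\]
Since $r$ does not depend on $x$, Theorem~\ref{thm:main} applied to $g$ proves \eqref{eq:R2} and \eqref{eq:Rinf}.

Finally, \eqref{eq:sandwich} with $U=1$ and $r=0$ reads $1/T_d(1/f)\le R_df\le T_df$. If $a\le f\le1$, then $1/f\ge1$ and $T_d(1/f)\ge1$, so
\[
 |R_df-f|\le|T_df-f|+|T_d(1/f)-1/f|.
\]
The function $1/f$ is $(\ell/a^2)$-Lipschitz, and \eqref{eq:Rabs} follows from \eqref{eq:main2}.
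\end{proof}

\end{document}
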